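# Local Maxima of the Profile Likelihood Are Optimal Multiset Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—The profile maximum likelihood (PML) estimator recovers the multiset of parameters of $k$ Poisson or Bernoulli processes from their unlabeled activity counts. Its known guarantees concern global or near-global maximizers of a nonconcave permanent, whereas the EM algorithm used to compute it is a local method. We show that local maxima suffice.**

When expected counts are bounded, every local maximum reproduces the expected profile as $k\to\infty$, and for Poisson processes it is consistent in $L_1$ distance. When the parameters are confined to an interval away from the boundary and expected counts are at most a small multiple of $\log k$, every local maximum attains the minimax $L_1$ error up to a constant factor. It also inherits the competitive property of PML for every distance.

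We further prove that EM, from almost every starting point, converges to a point to which these results apply. After a simple randomization of the data, it attains the minimax error over all Bernoulli multisets observed for at most $c\log k$ instants, and the optimal observation time for estimating any Poisson multiset to a fixed relative error.

## I. Introduction

A provider that records how often each subscriber is active often cares more about the population than about any individual. Acharya, Das, Jafarpour, Orlitsky and Pan [1] modeled the subscribers as independent Poisson or Bernoulli processes and estimated the multiset of their parameters by PML. They proved that the global maximizer of the profile likelihood competes with any other estimator. Their experiment, however, used an EM algorithm, which need not find that maximizer. It recovered the multiset very accurately nonetheless. We prove that this kind of local optimization is enough.

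### A. Notation and problem definition

There are $k$ independent processes with parameters $\theta^*=(\theta^*_1,\dots,\theta^*_k)$, and $S=\sum_i\theta_i^*$. Parameters may be zero, so $k$ can be any upper bound on the number of users. Process $i$ produces a count $\mu_i\sim K_{\theta_i^*}$.

- In the *Bernoulli model* with $n$ time instants, $K_\theta=\mathrm{Bin}(n,\theta)$.
- In the *Poisson model*, $K_\theta=\mathrm{poi}(\theta)$, where $\theta$ is the rate multiplied by the observation time.

We observe the *profile* $\varphi=(\varphi_0,\varphi_1,\dots)$, where $\varphi_x$ is the number of counts equal to $x$. The *profile likelihood* of a candidate $\theta$ is
$$L(\theta)=\Pr\nolimits_\theta(\varphi)=\frac{\operatorname{per}\big(K_{\theta_i}(\mu_j)\big)_{i,j\le k}}{\prod_x\varphi_x!}.$$
The expectation of $\varphi/k$ under $\theta$ is $p_\theta=\frac1k\sum_iK_{\theta_i}$.

We write $|\theta-\theta'|$ for the $L_1$ distance between the sorted vectors, $\|\cdot\|$ for the $\ell_1$ norm of a sequence, and $\Delta h(x)=h(x+1)-h(x)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $k$ is sufficiently large.

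### B. Global maxima and other estimators

PML was introduced for distributions in [19]. The competitive argument used in [1] was applied to symmetric properties in [3] and sharpened in [12]. Convex relaxations give approximate global maximizers in polynomial time [4], [6]. All these statistical guarantees start from a likelihood close to the largest possible one.

The optimal error rates are also known. For distributions they are attained by linear programming [11], [22]. For Bernoulli multisets with $n\le c\log k$, the minimax error has order $k/n$ and is attained by moment matching [21] and by the nonparametric mixture MLE [23]. The empirical estimator has worst-case error of order $k/\sqrt n$. Our contribution is that *every local maximum* of $L$ attains such rates. To our knowledge, not even consistency was known for local maxima.

### C. Local maxima and the EM algorithm

Let $(Y_1,\dots,Y_k)$ be counts drawn under a candidate $\theta$ and conditioned to have profile $\varphi$. Let $\pi_i$ be the law of $Y_i$. The EM algorithm replaces $\theta_i$ by $\mathbb EY_i$ in the Poisson model and by $\mathbb EY_i/n$ in the Bernoulli model. Monte Carlo versions are used in [1], [5]. Our results require less than local maximality.

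**Definition 1.** Let $I$ be a closed parameter interval. A point $\theta\in I^k$ with $L(\theta)>0$ is *stable* on $I$ if, for every $i$:

- $\partial_iL=0$ and $\partial_i^2L\le0$ when $\theta_i$ is interior to $I$;
- $\partial_iL\le0$ when $\theta_i$ is the left endpoint;
- $\partial_iL\ge0$ when $\theta_i$ is the right endpoint.

Every local maximum with positive likelihood is stable. □

**Example 2.** In the Poisson model, set every $\theta_i$ equal to the average count $\bar\mu>0$. Then $Y_i$ is a uniformly chosen count, $\partial_iL=0$, and $\partial_i^2L/L=(\operatorname{Var}Y_i-\bar\mu)/\bar\mu^2$. This flat multiset is a critical point whatever the data. If half the true parameters equal 1 and half equal 3, its error is about $k$. It is not stable, since $\operatorname{Var}Y_i\approx3$ and $\bar\mu\approx2$. □

Ordinary mixture likelihoods can have bad local maxima [13]. The closest positive result is that of Fan, Sun, Wang and Wu [8] on a randomly permuted vector in Gaussian noise. They exclude spurious maxima for a generic vector of fixed dimension, at sufficiently low or high noise, given many independent samples. Here there is one sample and the dimension grows.

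Mena et al. [17], [18] study EM with transport constraints for finite Gaussian mixtures. The recent paper [27] treats univariate Gaussian mixtures with free weights, and also shows that sampling can turn a population saddle into a suboptimal local maximum. Variation diminishing was used to analyze two-component EM in [25].

### D. Summary of main results

Theorem 10 concerns the intervals $[\alpha,1-\alpha]$ in the Bernoulli model and $[\alpha\Lambda,\Lambda]$ in the Poisson model, with $n$ or $\Lambda$ at most a small multiple of $\log k$. With high probability, all stable points have error
$$O\Big(\frac kn\Big)\qquad\text{and}\qquad O\Big(k\Lambda\,\frac{\log(e+(\log k)/\Lambda)}{\log k}\Big)$$
respectively, and both bounds are minimax optimal. Corollary 11 extends the competitive property of PML to all these points.

Theorem 12 removes the constraints. For fixed $n$, or bounded true Poisson parameters, every stable point $\hat\theta$ of the unrestricted likelihood has $\|p_{\hat\theta}-p_{\theta^*}\|\to0$. In the Poisson model its error is $o(k)$, whereas the empirical estimator can have error of order $k$.

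Theorem 14 shows that EM converges to a stable point from almost every start. Corollary 15 turns this into guarantees for arbitrary multisets.

The proofs compare two counts. All the laws $\pi_i$ are, on average, close to tilts of $K_{\hat\theta_i}$ by a single sequence $h$. If $\hat\theta$ has essentially $r$ distinct interior values and $h$ is not constant, stability forces $h$ to have $r$ peaks. But $h$ is also essentially a ratio of moment sequences whose denominator has $r$ atoms, and such a ratio has at most $r-1$ peaks. The main work is to preserve this gap of one under sampling noise, when $r$ grows with $k$ and the values may be arbitrarily close.

## II. Reduction to a single tilting sequence

Fix a scale $\sigma>0$. Reparametrize by $\sigma s=\theta$ in the Poisson model and $\sigma s=\theta/(1-\theta)$ in the Bernoulli model. Then
$$K_s(x)=\frac{b(x)s^x}{Z(s)},\qquad (x+1)b(x+1)=\kappa(x)b(x).\tag{1}$$
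In the Poisson model, $b(x)=\sigma^x/x!$ and $\kappa(x)=\sigma$. In the Bernoulli model, $b(x)=\binom nx\sigma^x$ and $\kappa(x)=\sigma(n-x)_+$.

For a nonnegative sequence $h$, define
$$G_h(s)=\sum_xh(x)b(x)s^x,\qquad Q^h_s(x)=\frac{h(x)b(x)s^x}{G_h(s)},$$
$$f_h(x)=(x+1)b(x+1)\Delta h(x),\qquad F_h(s)=\sum_xf_h(x)s^x .$$
By (1), $F_h$ equals $G_h'-\sigma G_h$ or $(1+\sigma s)G_h'-n\sigma G_h$ in the respective models. Thus $(G_h/Z)'$ is $F_h$ times a smooth positive function. Also,
$$F_h(s)=G_h(s)\,\mathbb E_{Q_s^h}\psi_s,\qquad F_h'(s)=G_h(s)\,\mathbb E_{Q_s^h}\chi_s,\tag{2}$$
where $\psi_s(x)=x/s-\kappa(x)$ and $\chi_s(x)=x(x-1)/s^2-x\kappa(x)/s$.

Given $\theta$, let $L(\theta)h_i(x)$ be the probability that the processes other than $i$ produce the profile $\varphi$ with one count $x$ removed. This is zero if $\varphi_x=0$. Then $\pi_i=h_iK_{\theta_i}$, and as a function of coordinate $i$ the likelihood is $L(\theta)G_{h_i}/Z$. By (2), a stable point satisfies, whenever $0<s_i<\infty$,
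$$\begin{aligned}&\mathbb E_{\pi_i}\psi_{s_i}=0,\quad \mathbb E_{\pi_i}\chi_{s_i}\le0&&\text{in the interior of }I,\\ &\mathbb E_{\pi_i}\psi_{s_i}\le0\ \ (\text{resp. }\ge0)&&\text{at the left (resp. right) endpoint.}\end{aligned}\tag{3}$$
The equality in (3) says that $\pi_i$ and $K_{\theta_i}$ have the same mean.

**Definition 3.** Put $\delta=k^{-1/4}$. Let $1\le N\le\log k$ be an integer such that each $K_{\theta_i^*}$ has mass at most $k^{-2}$ above $N$. The profile is *typical* if all counts are at most $N$ and $\|\varphi/k-p_{\theta^*}\|\le\delta$. □

The profile is typical with probability at least $1-2/k$. Indeed, some count exceeds $N$ with probability at most $1/k$. For each $x\le N$, Hoeffding's inequality gives $|\varphi_x/k-p_{\theta^*}(x)|\le k^{-1/3}$ except with probability $2e^{-2k^{1/3}}$.

We replace the $k$ sequences $h_i$ by one, using the van der Waerden inequality of Egorychev and Falikman. The same inequality underlies the Sinkhorn approximation of PML [4], [24].

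**Fact 4** (see [10])**.** *Every nonnegative $k\times k$ matrix $A$ satisfies*
$$\operatorname{per}A\ge\frac{k!}{k^k}\inf_{z>0}\frac{\prod_i\sum_jA_{ij}z_j}{\prod_jz_j}.\qquad\square$$

**Lemma 5.** *Let $\varphi$ be typical and $L(\theta)>0$. There is a sequence $h\ge0$, vanishing above $N$, such that the laws $Q_i\propto hK_{\theta_i}$ and their product $Q$ satisfy the following.*

*(a) $Q(\varphi)\ge(k+1)^{-N-1}$, and $Y$ has law $Q(\,\cdot\mid\varphi)$.*

*(b) $\frac1k\sum_i\|\pi_i-Q_i\|\le\delta$, and hence $\|\frac1k\sum_iQ_i-p_{\theta^*}\|\le2\delta$.*

*(c) All but $\delta k$ indices satisfy $\|\pi_i-Q_i\|\le\delta$. We call these indices good.*

*Proof.* For $h$ positive exactly on the observed counts, put
$$R(h)=\frac{\prod_i\sum_xh(x)K_{\theta_i}(x)}{\prod_xh(x)^{\varphi_x}}.$$
Tilting multiplies the probability of every count vector with profile $\varphi$ by $1/R(h)$. So the conditional law is unchanged, and $Q(\varphi)=L(\theta)/R(h)$. In particular, $\inf R\ge L(\theta)>0$.

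In Fact 4, put $h(x)=\sum_{j:\mu_j=x}z_j$. The AM–GM inequality gives $\prod_jz_j\le\prod_x(h(x)/\varphi_x)^{\varphi_x}$, so
$$L(\theta)\ge\Big(k!\prod_x\frac{(\varphi_x/k)^{\varphi_x}}{\varphi_x!}\Big)\inf R\ge(k+1)^{-N}\inf R .$$
The last step holds because the bracket is the largest of at most $(k+1)^N$ multinomial probabilities. Choosing $R(h)\le2\inf R$ proves (a).

Since $Q$ is a product measure, Pinsker's inequality gives
$$\tfrac12\sum_i\|\pi_i-Q_i\|^2\le\sum_i\mathrm{KL}(\pi_i\|Q_i)\le\mathrm{KL}\big(Q(\cdot\mid\varphi)\,\|\,Q\big)\le(N+1)\log(k+1).$$
Now (b) follows from Cauchy–Schwarz and $\sum_i\pi_i=\varphi$, and (c) from Markov's inequality. □

## III. Two bounds on sign changes

A *word* is a nonempty alternating string $w=w_1\cdots w_m$ of signs. A sequence $f$ *contains* $w$ if $w_jf(x_j)>0$ for some $x_1<\dots<x_m$. For a measure $u$ on $[0,\infty)$, write $u_x=\int s^x\,du$.

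The first bound is a variation-diminishing property [14]. We prove it by corner cutting, an idea from geometric design [9].

**Lemma 6.** *Let $\nu,u$ have finite moments, with $u((0,\infty))>0$. Suppose $[0,\infty)$ is divided into consecutive intervals $I_1,\dots,I_J$, possibly single points, and $\nu=\rho_j\cdot(\nu+u)$ on $I_j$ for constants $\rho_j\in[0,1]$. If the increments of $(\nu_x/u_x)_{x\ge0}$ contain a word, so do the increments of $(\rho_1,\dots,\rho_J)$.*

*Proof.* We may replace $\nu_x/u_x$ by $\nu_x/(\nu_x+u_x)$. Containing a word involves finitely many strict inequalities between finitely many moments. By approximation within each $I_j$, we may therefore assume that $\nu+u$ has finite support.

Round its atoms to distinct points of a grid $\{l/M:0\le l\le l_0\}$, with $M$ large. Let $v_l\in\mathbb R^2$ record the masses of $\nu$ and $\nu+u$ at $l/M$. Call the ratio of these two entries the *slope*. Give each empty grid point a tiny multiple of the nearest nonzero vector. The slopes of $v_0,\dots,v_{l_0}$ then form a subsequence of $(\rho_j)$, with repetitions.

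Consider three operations on a list of vectors: duplicating one, deleting one, and adding to one its right neighbor. None creates a new word in the increments of the slopes. Indeed, inserting a value weakly between two neighbors splits an increment into two of the same weak sign. Deleting a value merges two increments or removes an end increment. The third operation is such an insertion followed by a deletion.

Put $V^{-1}_j=v_j$ and
$$V^x_j=\sum_{l\ge j}V^{x-1}_l=\sum_{l\ge j}\binom{l-j+x}{x}v_l .$$
The list $V^x$ arises from $V^{x-1}$ by additions performed from right to left. After each round, keep a copy of $V_0^x$ on the left. The three operations thus produce any initial segment of $(V_0^0,V_0^1,\dots)$.

As $M\to\infty$ and the padding vanishes, $x!M^{-x}V_0^x\to(\nu_x,\nu_x+u_x)$. Hence the increments of these slopes eventually contain the given word, and so do those of $(\rho_j)$. □

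The second bound is a quantitative form of Descartes' rule of signs, based on Laguerre's proof [20, Part V]. Write $g[s]=\sum_xg(x)s^x$.

**Lemma 7.** *Let $f[s]$ and $g[s]$ be entire. Suppose that $f$ does not contain $w$, and that $w_jg[z_j]\ge0$ at points $0<z_1<\dots<z_m$. Let $\Pi(x)=\prod_{l=1}^v(x-x_l)$ have one half-integer root at each sign change of $f$. Then some $z\in[z_1,z_m]$ satisfies*
$$\sum_x|f(x)\Pi(x)|z^x\le\sum_x|(f(x)-g(x))\Pi(x)|z^x .$$

*Proof.* Assume $f\ne0$. Its successive signs form a word of length $v+1$ that is shorter than $w$ or equals $-w$. In either case this word is a consecutive block of $-w$. Keep the corresponding $v+1$ points $z_j$, and let $\varepsilon$ be the last sign of $f$. Then $\varepsilon f\Pi\ge0$. Moreover, $g[s]$ weakly alternates on the kept points, ending with sign $-\varepsilon$.

Apply the mean value theorem to $s^{-x_1}g[s]$. It shows that $\sum_xg(x)(x-x_1)s^x$ weakly alternates on $v$ intermediate points, with the same last sign. After $v$ such steps we obtain $z$ with $\varepsilon\sum_xg(x)\Pi(x)z^x\le0$. Therefore
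$$\sum_x|f\Pi|z^x=\varepsilon\sum_xf\Pi z^x\le\varepsilon\sum_x(f-g)\Pi z^x.\qquad\square$$

## IV. Estimation guarantees for local maxima on an interval

We pass from moments to $L_1$ distance by the standard approximation argument, as in [21].

**Fact 8** (Telyakovskii; see [7, Ch. 8])**.** *For every 1-Lipschitz $g$ on $[0,1]$ and every $d\ge1$, some polynomial $P$ of degree at most $d$ satisfies $|g(\theta)-P(\theta)|\le C\sqrt{\theta(1-\theta)}/d$.* □

**Lemma 9.** *Let $\theta,\theta'\in[0,1]^k$ satisfy $\frac1k|\sum_i\theta_i^j-\sum_i\theta_i'^j|\le\eta\le1$ for $j\le d$. Then*
$$|\theta-\theta'|\le\frac Cd\sqrt{k\textstyle\sum_i\theta_i}+kC^d\sqrt\eta .$$

*Proof.* By Kantorovich duality, $|\theta-\theta'|$ is the supremum of $\sum_i(g(\theta_i)-g(\theta_i'))$ over 1-Lipschitz $g$ with $g(0)=0$. The polynomial of Fact 8 is bounded by $C$ on $[0,1]$, so its coefficients have absolute sum at most $C^d$. It contributes at most $kC^d\eta$. Bound the remainder by Cauchy–Schwarz, using $\sum\theta_i'\le\sum\theta_i+k\eta$. □

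**Theorem 10.** *There are absolute constants $c,C$ with the following property. Let $0<\alpha\le1/4$, and consider either*

- *the Bernoulli model with $I=[\alpha,1-\alpha]$ and $n\log(1/\alpha)\le c\log k$, or*
- *the Poisson model with $I=[\alpha\Lambda,\Lambda]$ and $1\le\Lambda\le\alpha^C\log k$.*

*For every $\theta^*\in I^k$, with probability at least $1-2/k$, every $\hat\theta$ that is stable on $I$ satisfies:*

*(a) $\|p_{\hat\theta}-p_{\theta^*}\|\le k^{-1/15}$;*

*(b) $L(\hat\theta)\ge\exp(-k^{15/16})$;*

*(c) $|\hat\theta-\theta^*|\le Ck/n$ in the Bernoulli model, and $|\hat\theta-\theta^*|\le Ck\Lambda/d_0$ in the Poisson model, where*
$$d_0=\frac{\log k}{\log(e+(\log k)/\Lambda)}.$$

*Up to an absolute constant factor, the bounds in (c) are the minimax expected errors over $I^k$.*

*Proof.* Choose $\sigma$ so that $I$ becomes $[a,1]$ in the coordinate $s$. Then $\alpha^2\le a\le1/4$. Let
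$$N=\lfloor c_1\log k/\log(1/\alpha)\rfloor,\qquad\gamma=\delta^{1/3}=k^{-1/12},$$
where $c_1$ is a small constant fixed below. Choosing $c,C$ in terms of $c_1$ ensures $n\le N$ in the Bernoulli model. In the Poisson model it ensures $\Lambda\le N$ and $(e\Lambda/N)^N\le k^{-2}$. Thus each $K_s$ with $s\in[a,1]$ has mass at most $k^{-2}$ above $N$.

Write $A\lesssim B$ for $A\le\alpha^{-C'N}B$, with $C'$ absolute and independent of $c_1$. For $x\le N+1$ and $s\in[a,1]$, the quantities $b(x)$, $\kappa(x)$, $a^{-x}$, $|\psi_s(x)|$ and $|\chi_s(x)|$ are all $\lesssim1$.

Fix a typical profile and a stable $\hat\theta$, with coordinates $s_i$. Take $h$ from Lemma 5 and drop it from the notation $G_h,F_h,f_h,Q_s^h$. Normalize $G(1)=1$, so that $hb\le1$ and $a^N\le G\le1$ on $[a,1]$. Let $u$ have mass $1/(kG(s_i))$ at $s_i$ for each good $i$. Let $\nu$ have mass $1/(kZ(s_i^*))$ at $s_i^*$ for each $i$. Then $1/2\le u_0\lesssim1$ and $p_{\theta^*}(x)=b(x)\nu_x$. Lemma 5 gives
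$$|h(x)b(x)u_x-b(x)\nu_x|\le3\delta\quad\text{for all }x.\tag{4}$$

Split the support of $u$ into $\mathcal E\subset(a,1)$ and $\mathcal B\subset\{a,1\}$. By (2), (3) and the definition of a good index, we have the following bounds, all but the first one-sided:
$$\begin{aligned}&|F(y)|\lesssim\delta,\quad F'(y)\lesssim\delta&&(y\in\mathcal E),\\&F(a)\lesssim\delta\ \text{ if }a\in\mathcal B,&&-F(1)\lesssim\delta\ \text{ if }1\in\mathcal B .\end{aligned}\tag{5}$$

*Step 1: the effective number of values.* Let $\beta(s)=\prod_{e\in\mathcal B}|s-e|$, viewed as a polynomial on $[a,1]$. Define
$$t_j=\min_{\omega\text{ monic of degree }j}\ \max_{\mathcal E}\beta\omega^2,$$
with $t_j=0$ if $\mathcal E$ is empty. Let $r$ be the least $j\ge0$ such that $t_j\le\gamma$ or $j=N+1$. Put $m=2r+|\mathcal B|$. Then $1\le m\le2N+4$, since $t_0=1$ when $\mathcal B$ is empty.

We claim that there is a positive measure $\tilde u$, carried by $\mathcal B$ and at most $r$ points of $(a,1)$, with
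$$\tilde u_0=u_0,\qquad|\tilde u_x-u_x|\lesssim\gamma\quad(x\le N+1).\tag{6}$$
If $|\mathcal E|\le r$, take $\tilde u=u$. Otherwise let $\omega$ be the monic orthogonal polynomial of degree $r$ for $\beta\,du$. Let $\tilde u$ be the Gauss, Radau or Lobatto quadrature for $u$ whose nodes are $\mathcal B$ and the roots of $\omega$. It has nonnegative weights and is exact in degrees below $m$. This proves (6) when $r=N+1$.

When $r\le N$, divide $s^x=\beta\omega^2A+R$ with $\deg R<m$. Up to sign, $A(s)$ is a divided difference of $s^x$ of order $m$, so $|A|\le\binom xm\le2^x$ on $[0,1]$. Since $\omega$ minimizes $\int\beta\omega^2du$ among monic polynomials of its degree,
$$|u_x-\tilde u_x|=\Big|\int\beta\omega^2A\,du\Big|\le2^xt_ru_0\lesssim\gamma .$$

*Step 2: a nearby sequence that avoids a word.* Put $\tilde h(x)=\nu_x/\tilde u_x$. Since $\tilde u_x\ge a^x/2$, (4) and (6) give $b(x)|h(x)-\tilde h(x)|\lesssim\gamma$ for $x\le N+1$. Let $\tilde f$ equal $f_{\tilde h}$ on $\{0,\dots,N\}$ and vanish elsewhere. As $f$ also vanishes above $N$, (1) gives
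$$\|f-\tilde f\|\lesssim\gamma.\tag{7}$$

Let $w$ be $(+-)^r$, preceded by $-$ if $a\in\mathcal B$ and followed by $+$ if $1\in\mathcal B$. Its length is $m$. Divide $[a,1]$ into the nodes of $\tilde u$ and the gaps they leave, and extend the end pieces to cover $[0,\infty)$. Apply Lemma 6 to $\nu$ and $\tilde u$, with $\rho=1$ on the gaps.

The sequence $\rho$ has at most $m$ increments. If it has exactly $m$, their weak signs are $-w$. Hence **$\tilde f$ does not contain $w$**.

*Step 3: a nearby polynomial with the signs of that word.* If $r\ge1$, then $t_{r-1}>\gamma$, so $|\mathcal E|\ge r$. Choose $y_1<\dots<y_r$ in $\mathcal E$ to maximize $\prod_j\beta(y_j)\prod_{j<l}(y_j-y_l)^2$. Put
$$\omega_j(s)=\prod_{l\ne j}(s-y_l),\qquad P_j=\beta\omega_j^2 .$$
Maximality in $y_j$ gives $P_j(y_j)=\max_{\mathcal E}P_j\ge t_{r-1}>\gamma$.

For $e\in\mathcal B$, define the polynomial
$$P_e(s)=\frac{\beta(s)}{|s-e|}\prod_l(s-y_l)^2 .$$
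If $y_j$ is the node nearest to $e$, then $|e-y_j|\ge\beta(y_j)$ and $|\omega_j(e)|\ge|\omega_j(y_j)|\ge\omega_j(y_j)^2$. Hence $P_e(e)\ge\frac34\gamma^2$. This bound also holds when $r=0$.

The polynomials $P_j$, $(s-y_j)P_j$ and $P_e$ have degree below $m$ and coefficient norm at most $2^m$. Each vanishes at the points of $\mathcal B$ other than its own node, and doubly at the points $y_l$ other than its own node. We can therefore correct the errors in (5) one node at a time.

1. Subtract $F(y_j)P_j/P_j(y_j)$ from $F$. The value at $y_j$ becomes zero, and the derivative there is now $\lesssim\delta/\gamma$.
2. Subtract a multiple of $(s-y_j)P_j/P_j(y_j)$, with multiplier $\lesssim\delta/\gamma$, to make that derivative strictly negative.
3. Add a multiple of $P_e/P_e(e)$, with multiplier of size $\lesssim\delta$, to give the value at $e$ the sign prescribed by $w$.

The result is a polynomial $g[s]$ of degree at most $2N+3$ with
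$$\|g-f\|\lesssim\delta/\gamma^2=\gamma.\tag{8}$$
It has the weak signs $w$ at the points of $\mathcal B$ and the points $y_j\mp\zeta$, taken in increasing order, for small $\zeta>0$.

*Step 4: the tilt is nearly constant.* Apply Lemma 7 to $\tilde f$ and $g$. The roots of $\Pi$ are $v$ distinct half-integers in $(0,N)$. The $l$-th nearest of them to an integer is at distance at least $l/4$. Thus, for integers $0\le x\le2N+3$,
$$v!/4^v\le|\Pi(x)|\le(2N+3)^v .$$
The ratio of these bounds is at most $e^{8N+12}$. Also, $a^{2N+3}\le z^x\le1$. Lemma 7, (7) and (8) now give $\|\tilde f\|\lesssim\gamma$, and hence $\|f\|\lesssim\gamma$.

In both models, $b(x)\le b(y+1)b(x-y-1)$ for $y<x$. Therefore, for $x\le N$,
$$b(x)|h(x)-h(0)|\le\sum_{y<x}b(x-y-1)|f(y)|\lesssim\gamma .$$
So for every $s\in[a,1]$, the law $Q_s$ is within $\lesssim\gamma$ of a multiple of $K_s$ restricted to $\{0,\dots,N\}$. Comparing total masses gives $\|Q_s-K_s\|\lesssim\gamma$. The hidden factor is at most $k^{C'c_1}$. Fix $c_1$ so that it is at most $k^{1/84}$. Then
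$$\|Q_s-K_s\|\le k^{-1/14}\qquad(a\le s\le1).\tag{9}$$
Together with Lemma 5(b), this proves (a).

*Step 5: the likelihood.* By the proof of Lemma 5,
$$\log L(\hat\theta)=\log Q(\varphi)-\sum_i\mathbb E_{\pi_i}\log(Q_i/K_{s_i}).$$
The positive part of $\log(Q_i/K_{s_i})$ is at most $C\log^2k$, because $Q_i$ vanishes above $N$. Its mean under $K_{s_i}$ is at most $\|Q_i-K_{s_i}\|$. Changing the measure to $\pi_i$, and using (9) and Lemma 5(b), bounds the sum by $Ck^{13/14}\log^2k$. Lemma 5(a) now gives (b).

*Step 6: the $L_1$ error.* Let $(x)_j$ denote the falling factorial. In the Bernoulli model, $\theta^j$ is the mean of $(x)_j/(n)_j\in[0,1]$ for $j\le n$. Lemma 9 with $d=n$ and $\eta=k^{-1/15}$ gives (c) when $c$ is small.

In the Poisson model, $(x)_j$ has mean $\theta^j$ and second moment at most $\theta^j(\theta+j)^j$. By (a) and Cauchy–Schwarz, the normalized power sums of $\hat\theta/\Lambda$ and $\theta^*/\Lambda$ of orders up to $d$ differ by at most $2k^{-1/30}(1+d/\Lambda)^{d/2}$. Take $d$ to be a small multiple of $d_0$, rounded down. The last term in Lemma 9 is then at most $k^{1-c}$, and (c) follows.

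*The lower bound* is the usual moment-matching argument. For each $d$, there are two distributions on $I$ with the same first $d$ moments and Wasserstein distance at least $c|I|/d$ [15]. Draw the $\theta_i^*$ independently from one or the other. Their empirical distribution is within expected distance $C|I|/\sqrt k$ of the chosen one.

For $d=n$, the two laws of the Bernoulli data coincide. For $d>2e\Lambda$, the two laws of the Poisson data are within total variation $k(2e\Lambda/d)^d$ [26]. This is at most $1/k$ when $d$ is a large multiple of $d_0$. In both cases, every estimator has expected error at least $ck|I|/d$ under one of the two priors. □

Part (b) allows the competitive argument of [1], [3] to be applied to local maxima.

**Corollary 11.** *In the setting of Theorem 10, let $D$ be any distance on multisets. Suppose that an estimator $\tilde\theta(\varphi)$ satisfies $\Pr_\theta(D(\theta,\tilde\theta)\ge\epsilon)<\exp(-k^{15/16})$ for all $\theta\in I^k$. Then, with probability at least $1-3/k$, every stable $\hat\theta$ has $D(\theta^*,\hat\theta)<2\epsilon$.*

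*Proof.* If $D(\hat\theta,\tilde\theta(\varphi))\ge\epsilon$, the estimator errs under $\hat\theta$ with probability at least $L(\hat\theta)$, which is impossible when (b) holds. Also, $D(\theta^*,\tilde\theta(\varphi))<\epsilon$ except with probability $1/k$. Apply the triangle inequality. □

## V. Consistency of unconstrained local maxima

We now allow candidates to range over the whole parameter space. Near $\theta=0$, Lemma 5 says nothing about the stability condition, and an additional switching argument is needed.

**Theorem 12.** *Fix $n$ and let $\theta^*\in[0,1]^k$, $I=[0,1]$; or fix $\Lambda$ and let $\theta^*\in[0,\Lambda]^k$, $I=[0,\infty)$. With probability at least $1-2/k$, every $\hat\theta$ that is stable on $I$ satisfies $\|p_{\hat\theta}-p_{\theta^*}\|=o(1)$. Moreover,*
$$|\hat\theta-\theta^*|\le\frac{C\sqrt{kS}}n+o(k)\ \ \text{(Bernoulli)},\qquad|\hat\theta-\theta^*|=o(k)\ \ \text{(Poisson)}.$$
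*The $o(\cdot)$ terms depend only on $k$ and on $n$ or $\Lambda$.*

*Proof.* Take $\sigma=1$, and $N=n$ or $N=\lceil3\log k/\log\log k\rceil$. Consider any sequence of true vectors, typical profiles and stable points with $k\to\infty$. It suffices to prove the conclusions along a subsequence.

Each $\pi_i$ has the same mean as $K_{\hat\theta_i}$, by (3) in the interior and trivially on the boundary. In the Poisson model, $\sum_i\hat\theta_i$ is therefore the total count, which is $S+o(k)$. So we may assume that the empirical distributions of $\hat\theta$ and $\theta^*$ converge weakly to probability measures $\hat P$ and $P^*$. Put $p=\int K_\theta\,dP^*$. We will show
$$\int K_\theta\,d\hat P=p.\tag{10}$$
This gives the first assertion, and Lemma 9 then gives the Bernoulli bound. In the Poisson model, (10) implies $\hat P=P^*$ by uniqueness of Laplace transforms. Weak convergence and convergence of the means then give $|\hat\theta-\theta^*|/k\to0$.

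*Step 1: the limiting tilt.* Let $m_0=\hat P(\{0\})$. Let $m_1=\hat P(\{1\})$ in the Bernoulli model, and omit all terms involving $m_1$ in the Poisson model. Let $P^\circ$ be the remaining part of $\hat P$, written in the coordinate $s\in(0,\infty)$. By the equality of means, $\pi_i$ concentrates at $0$ as $\hat\theta_i\to0$, and at $n$ as $\hat\theta_i\to1$ in the Bernoulli model. So (10) holds if $P^\circ=0$.

Otherwise, choose $0<a<a'$ with $P^\circ((a,a'))=2\tau>0$. Normalize the tilts $h^{(k)}$ of Lemma 5 by $G_{h^{(k)}}(a')=1$. For large $k$,
$$\tau a^xh^{(k)}(x)b(x)\le\frac1k\sum_iQ_i(x)\le p_{\theta^*}(x)+2\delta\mathbf 1\{x\le N\}.$$
We have $N=o(\log k)$, and $p_{\theta^*}(x)\le\Lambda^x/x!$ in the Poisson model. Hence the functions $G_{h^{(k)}}$ are uniformly bounded on every complex disc.

Along a subsequence, they converge locally uniformly to an entire function $G=G_h$, which is positive on $(0,\infty)$. Likewise $F_{h^{(k)}}\to F=F_h$. Put $du=dP^\circ/G$. Passing to the limit in $\varphi/k=\frac1k\sum_i\pi_i$ gives
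$$p(x)=m_0\mathbf 1\{x=0\}+m_1\mathbf 1\{x=n\}+h(x)b(x)u_x.\tag{11}$$
Each point $y>0$ in the support of $P^\circ$ is a limit of good coordinates $s_i$. Since $N^2\delta\to0$, (2) and (3) give
$$F(y)=0,\qquad F'(y)\le0.\tag{12}$$

If $F\equiv0$, then $h$ is constant on the possible counts, and (11) is (10). Suppose, for a contradiction, that $F\not\equiv0$. The support of $P^\circ$ then has finitely many points in every bounded interval.

In the Bernoulli model, this support is finite, and $n\ge2$ because $F$ has a root. In the Poisson model, $F(y)=0$ says that $Q^h_y$ has mean $y>0$. So $p$ is not concentrated at zero, and being a Poisson mixture it is everywhere positive. By (11), $u$ has finite moments.

*Step 2: the boundary.* We claim that $m_0>0$ implies $h(1)\le h(0)$. Choose $i=i(k)$ with $\hat\theta_i\to0$, so that $\pi_i(0)\to1$. If $\hat\theta_i=0$, stability gives $h_i(1)\le h_i(0)=1$. Otherwise $h_i(1)\le\mathbb EY_i/K_{\hat\theta_i}(1)=1+o(1)$.

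Fix a support point $y$ of $P^\circ$ and a small $\eta>0$. Let $J=\{j:|s_j-y|<\eta\}$ and $M_x=|\{j\in J:Y_j=x\}|$. By Lemma 5(a), conditioning $Q$ on the profile increases probabilities by a factor of at most $e^{o(k)}$. Hoeffding's inequality under $Q$ therefore shows that $M_x/k\to P^\circ(\{y\})Q^h_y(x)$ in conditional probability.

Take a configuration of the processes other than $i$ that contributes to $h_i(0)$. Changing one count in $J$ from 1 to 0 gives a configuration that contributes to $h_i(1)$. Its probability is multiplied by at least $1/(b(1)(y+\eta))$. There are $M_1$ such changes, and each resulting configuration arises in $M_0+1$ ways. Hence
$$1+o(1)\ge h_i(1)\ge\mathbb E\left[\frac{\mathbf 1\{Y_i=0\}\,M_1}{(M_0+1)\,b(1)(y+\eta)}\right].$$
In the limit, $y\,h(1)\le(y+\eta)h(0)$. Letting $\eta\to0$ proves the claim. By symmetry, $m_1>0$ implies $h(n-1)\le h(n)$.

*Step 3: counting peaks.* Put $h^\circ(x)=p(x)/(b(x)u_x)$ on the possible counts. By (11), $h^\circ$ differs from $h$ only in being larger at $0$ if $m_0>0$, and at $n$ if $m_1>0$. By Step 2, every nonzero increment of $h$ has the sign of the corresponding increment of $h^\circ$.

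We have $p(x)/b(x)=\nu_x$ for $d\nu=dP^*/Z$. If the Bernoulli measure $P^*$ has an atom at 1, then $p/b$ is instead a limit of such moment sequences. This suffices, since avoiding a word is preserved under limits.

Suppose first that $u$ has finitely many atoms, say $r$. Apply Lemma 6 to the atoms and gaps, as in Theorem 10. It shows that $\Delta h^\circ$ does not contain $(+-)^r$.

Otherwise we are in the Poisson model. Let $r-1$ be the number of atoms in $[0,\Lambda]$, and use $(\Lambda,\infty)$ as one piece, with $\rho=0$. There are fewer than $2r$ increments, so the same conclusion holds.

In both cases, $f_h$ does not contain $(+-)^r$, while (12) holds at $r$ points $y_1<\dots<y_r$. Choose a polynomial with value $0$ and derivative $-1$ at each $y_j$, and add $\eta$ times it to $F$. The sum has the signs $(+-)^r$ at points arbitrarily close to the $y_j$. Apply Lemma 7 and let $\eta\to0$. The polynomial $\Pi$ is fixed and has no integer root, and $z$ stays in a compact subset of $(0,\infty)$. So $f_h=0$, a contradiction. □

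Theorem 12 also covers classical PML for a distribution on $k$ symbols with probabilities at most $\Lambda/\ell$, observed through $\ell$ samples. The Poisson likelihood factors into a term for the total count and the multinomial profile probability. A local maximum on the simplex, multiplied by $\ell$, is therefore stable. Coupling with a Poisson sample changes at most $k^{2/3}$ counts with high probability, so the profile is typical with probability $1-o(1)$.

## VI. Calculation by the EM algorithm

To apply Theorem 10 to an arbitrary Bernoulli multiset, we *dither* the data by flipping each of the $nk$ bits independently with probability $1/4$. The parameters become $\frac14+\frac12\theta_i^*\in[\frac14,\frac34]$. With or without dithering, the likelihood of the observed profile has the form
$$L(\theta)=\sum_yW(y)\prod_iK_{\theta_i}(y_i),$$
where $y$ ranges over vectors of original counts. Without dithering, $W$ is the indicator of the profile. With dithering, $W$ is positive on all of $\{0,\dots,n\}^k$.

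Let $Y$ have the conditional law of the original counts. The EM update is
$$T_i(\theta)=\theta_i+v(\theta_i)\,\partial_i\log L(\theta),\tag{13}$$
which equals $\mathbb EY_i/n$ with $v(\theta)=\theta(1-\theta)/n$ in the Bernoulli model, and $\mathbb EY_i$ with $v(\theta)=\theta$ in the Poisson model. We combine a consequence of the Łojasiewicz inequality with the standard saddle-avoidance argument [16].

**Fact 13** [2]**.** *Let $\Phi$ be real analytic and let $(z^j)$ be a bounded sequence. Suppose that, for some $\tau>0$ and all $j$,*
$$\Phi(z^{j+1})-\Phi(z^j)\ge\tau\|\nabla\Phi(z^j)\|_2\|z^{j+1}-z^j\|_2,$$
*and that $\Phi(z^{j+1})=\Phi(z^j)$ implies $z^{j+1}=z^j$. Then $(z^j)$ converges.* □

**Theorem 14.** *For every profile and Lebesgue-almost every starting point, EM converges to a stable point of $L$. This holds in the Poisson model, and in the Bernoulli model with or without dithering.*

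*Proof.* Substitute $\theta_i=\sin^2z_i$ with $z_i\in[0,\pi/2]$, or $\theta_i=z_i^2$ with $z_i\ge0$. Let $z^+$ correspond to $T(\theta)$. The EM inequality gives
$$\log L(T(\theta))-\log L(\theta)\ge\sum_i\mathrm{KL}(K_{T_i(\theta)}\|K_{\theta_i})\ge\|z^+-z\|_2^2 .$$
The iterates thus stay in a compact set on which $L$ is bounded below. By (13), $|T_i-\theta_i|=O(v(\theta_i))$ on this set, so $v=O(v(\theta_i))$ between $\theta_i$ and $T_i$.

Since $(d\theta_i/dz_i)^2$ is a constant multiple of $v(\theta_i)$, (13) then gives $|\partial_{z_i}\log L|=O(|z_i^+-z_i|)$. Fact 13 applies to $L$ as a function of $z$. So the iterates converge, necessarily to a fixed point of $T$.

Formula (13) extends $T$ analytically around any fixed point with positive likelihood. At such a point, the Jacobian row of a boundary coordinate has only the diagonal entry $1+v'(\theta_i)\partial_i\log L$. The interior coordinates have $\partial_iL=0$. Their block is $\mathrm{Id}+\operatorname{diag}(v)H$, where $H$ is the corresponding Hessian of $\log L$. If the point is not stable, either a boundary entry exceeds 1 or some $H_{ii}>0$. In both cases the Jacobian has an eigenvalue greater than 1.

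Without dithering, if all counts are equal, one step reaches the global maximum. Exclude this case, so that $T$ maps interior points to interior points. Let $\mathcal A=\mathbb R^k$ with dithering. Without dithering, let $\mathcal A$ be the hyperplane of constant $\sum_i\theta_i$ that contains the range of $T$.

With respect to the parameters $\log s_i$, the Jacobian of $T$ is proportional to $\operatorname{Cov}(Y)$. With dithering, it is nonsingular. Without dithering, its kernel is spanned by the all-ones vector. In the coordinates $\theta$, this is a vector with positive entries, which is transversal to $\mathcal A$. Thus, in the interior, $T$ is a submersion into $\mathcal A$ and a local diffeomorphism on $\mathcal A$. Its iterates pull null subsets of $\mathcal A$ back to null sets.

At a fixed point that is not stable, the expanding eigenvector is parallel to $\mathcal A$. Split the directions of $\mathcal A$ into invariant subspaces $E_+\ne\{0\}$ and $E_0$, corresponding to eigenvalues of modulus greater than 1 and at most 1. In adapted norms and a small closed ball, $T$ preserves the cone of differences with $\|d_+\|\ge\|d_0\|$, and expands $\|d_+\|$ within it by a fixed factor greater than 1.

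The points whose orbits stay in this ball therefore form a closed set that meets each translate of $E_+$ at most once. By Fubini's theorem, this set is null in $\mathcal A$. The interiors of countably many such balls cover all fixed points of positive likelihood that are not stable. An orbit converging to one of those points eventually enters one of the null sets, so the corresponding starting points form a null set. □

**Corollary 15.** *Start EM at a random point drawn from any density.*

*(a) On the original data, its limit satisfies the conclusions of Theorem 12 under the hypotheses of that theorem.*

*(b) For every Bernoulli multiset $\theta^*\in[0,1]^k$ and $n\le c\log k$, its limit on the dithered data satisfies, with probability at least $1-2/k$,*
$$|\hat\theta-\theta^*|\le\frac{C\sqrt{kS}}n+k^{59/60}.$$

*(c) For every Poisson multiset, one run of the algorithm in (b) yields an estimate with*
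$$\mathbb E|\hat\theta-\theta^*|\le C\Big(\sqrt{\frac{kS}{\log k}}+\frac S{\sqrt{\log k}}+k^{1-c}\Big).$$

*Proof.* Part (a) combines Theorems 12 and 14.

For (b), the point $\frac14+\frac12\hat\theta$ is stable on $[\frac14,\frac34]$ for the dithered profile. Apply Theorem 10(a) and undo the affine map. The first $n$ normalized power sums of $\hat\theta$ and $\theta^*$ then differ by at most $3^nk^{-1/15}$. Lemma 9 gives the bound.

For (c), let $n=\lfloor c\log k\rfloor$ and assign each event to one of $n$ slots uniformly at random. Recording which slots are nonempty gives Bernoulli processes with parameters $\vartheta_i=1-e^{-\theta_i^*/n}$, whose sum is at most $S/n$. Estimate them by (b).

The nondecreasing map $A(\vartheta)=\min\{n,-n\log(1-\vartheta)\}$ is $en$-Lipschitz, and $A(\vartheta_i)=\min\{\theta_i^*,n\}$. So $A(\hat\vartheta)$ estimates these truncated parameters with expected error at most $C\sqrt{kS/n}+Cnk^{59/60}$.

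Estimate $(\theta_i^*-n)_+$ by $(\mu_i-n)_+$. If $\theta_i^*\ge n/2$, the expected error is at most $\sqrt{\theta_i^*}\le\theta_i^*\sqrt{2/n}$. Otherwise it is at most $\mathbb E(\mu_i-\theta_i^*)^2/(2n)=\theta_i^*/(2n)$. Sorting does not increase $L_1$ distance, and both truncations preserve order. The sum of the two sorted estimates therefore satisfies (c). □

Part (b) attains the minimax order $k/n$. For $1/\sqrt{\log k}\le\epsilon\le1$, part (c) gives error $O(\epsilon S)$ once the expected number of events is $S\ge k/(\epsilon^2\log k)$. This is the optimal sample size for sorted distribution estimation [11], [22].

Two questions remain open. We do not know whether unconstrained local maxima attain the minimax rate on undithered data when expected counts grow with $k$. Also, Theorem 14 assumes exact conditional expectations and does not bound the number of iterations, so the running time of EM and of its Monte Carlo versions remains to be determined.
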